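\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}

\title{\bf A short proof that forward completeness on $L^\infty\times\R^n$ bounds the reachable sets of locally Lipschitz systems with finitely many discrete delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brivadis, Chaillet, Mironchenko and Wirth showed that a locally Lipschitz control system with finitely many discrete delays has bounded reachability sets if it is forward complete on $L^\infty\times\R^n$. Their theorem relates eight properties, and its proof draws on three earlier papers. We give a short self-contained proof of the whole theorem. The main step turns an unbounded sequence of solutions into one whose initial states and inputs converge. The negative part of the theorem follows from the scalar equation $\dot z=z^2\cos(z-v)$.
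\end{abstract}

\section{Introduction}

Forward completeness (FC) of a control system means that no initial state $x_0$ and no input $u$ produce a finite escape time. A forward complete system has bounded reachability sets (BRS) when, for every $r>0$,
\[
\sup\{|x(t;x_0,u)| : t\in[0,r],\ \|x_0\|\le r,\ \|u\|\le r\}<+\infty .
\]

Stability theory usually needs the second property. It enters converse Lyapunov theorems \cite{LSW}, characterizations of input-to-state stability \cite{MW}, and uniformity results for delay systems \cite{KPCW}. Lyapunov criteria for BRS itself can be found in \cite{BM}.

For locally Lipschitz ordinary differential equations (ODEs) with bounded measurable inputs, Lin, Sontag and Wang proved that FC implies BRS \cite[Proposition 5.1]{LSW}. The difficulty is that a bounded sequence of inputs need not have an almost everywhere convergent subsequence. For delay systems with continuous initial states, Mancilla-Aguilar and Haimovich \cite{MH} disproved the implication, starting from a planar switched system \cite[Example 3.5]{MGSW}. Brivadis, Chaillet, Mironchenko and Wirth \cite[Theorem III.1]{BCMW} then recovered it for finitely many discrete delays and essentially bounded initial states. Their proof adds three implications to \cite[Proposition 5.1]{LSW}, \cite[Theorems 9 and 10]{MH} and \cite[Example 3.5]{MGSW}.

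In this note, \emph{we prove the full theorem of \cite{BCMW} without invoking any of these results.} The only facts about differential equations that we assume are local existence, uniqueness and continuation of solutions of ODEs, and Gr\"onwall's inequality. Section \ref{sec:setting} describes the systems and proves two elementary lemmas. Section \ref{sec:main} contains the theorem and its proof. Section \ref{sec:earlier} explains what has been simplified and which ideas are borrowed, in particular the backward correction of initial states from \cite{LSW,ISW1,ISW2}.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm on $\R^n$ and $\R^m$, and for the maximum of these norms on products of such spaces. The essential supremum norm of an input is $\|\cdot\|$, and $\R_+=[0,+\infty)$.

\section{Time-delay systems and the associated ODE}\label{sec:setting}

Fix positive integers $n,m,p$ and delays $0<\theta_1<\dots<\theta_p$. The system under study is
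\begin{equation}\label{tds}\tag{TDS}
\dot x(t)=f\big(x(t),(x(t-\theta_k))_{1\le k\le p},u(t)\big),
\qquad u\in\UU:=L^\infty_{\rm loc}(\R_+,\R^m).
\end{equation}
Throughout, $f:\R^n\times(\R^n)^p\times\R^m\to\R^n$ is continuous, and for every $R>0$ there is $L(R)\ge0$ such that
\begin{equation}\label{H}\tag{H}
|f(a,v,u)-f(b,v,u)|\le L(R)\,|a-b|\qquad\text{whenever } |a|,|b|,|v|,|u|\le R .
\end{equation}
By compactness, the local Lipschitz assumption of \cite{BCMW} implies \eqref{H}. The two state spaces are
\[
\XX^0:=C^0([-\theta_p,0],\R^n),\qquad \XX^\infty:=L^\infty((-\theta_p,0),\R^n)\times\R^n .
\]
An element $x_0\in\XX^\infty$ is viewed as a function known almost everywhere on $(-\theta_p,0)$, together with its value $x_0(0)$. Both spaces carry the norm $\|x_0\|=\max(\|x_0\|_{L^\infty},|x_0(0)|)$. A solution from $x_0$ is an extension of $x_0$ that is locally absolutely continuous for $t\ge0$ and satisfies \eqref{tds} almost everywhere there.

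Treating the delayed terms as inputs gives
\begin{equation}\label{ode}\tag{ODE}
\dot z(t)=f(z(t),w(t)),\qquad w=(v,u)\in\VV^i\times\UU,
\end{equation}
where $\VV^0:=C^0(\R_+,(\R^n)^p)$ and $\VV^\infty:=L^\infty_{\rm loc}(\R_+,(\R^n)^p)$. We use the following standard fact, both forward and backward in time \cite[Appendix C]{Sontag}. Given $w$, $s\ge 0$ and $\xi\in\R^n$, equation \eqref{ode} has a unique maximal solution with $z(s)=\xi$, and this solution can cease to exist at a finite time only by becoming unbounded.

On $[0,\theta_1]$, system \eqref{tds} is exactly \eqref{ode} with
\begin{equation}\label{data}
z(0)=x_0(0),\qquad v_k=x_0(\cdot-\theta_k),\quad 1\le k\le p.
\end{equation}
Proceeding in steps of length $\theta_1$, we see that each $x_0\in\XX^i$ and $u\in\UU$ determine a unique maximal solution of \eqref{tds}. Its state $x(t+\cdot)|_{[-\theta_p,0]}$ remains in $\XX^i$.

For $i\in\{0,\infty\}$, the two control systems are denoted by $(\mathrm{TDS},\XX^i,\UU)$ and $(\mathrm{ODE},\R^n,\VV^i\times\UU)$. The \emph{data} of a solution are its initial state and its input.

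\begin{definition}\label{def}
Either system is \emph{FC} if all its maximal solutions exist on $\R_+$. It is \emph{BRS} if it is \emph{FC} and, for every $r>0$, the solutions whose data have norm at most $r$ are uniformly bounded on $[0,r]$.
\end{definition}

The first lemma removes the delays from the problem.

\begin{lemma}\label{lem:delay}
For $i\in\{0,\infty\}$, the system $(\mathrm{TDS},\XX^i,\UU)$ is \emph{FC} (respectively \emph{BRS}) if and only if $(\mathrm{ODE},\R^n,\VV^i\times\UU)$ is.
\end{lemma}

\begin{proof}
Put $\theta_0=0$ and $\delta=\frac12\min_k(\theta_k-\theta_{k-1})$. The intervals $[-\theta_k,-\theta_k+\delta]$, $1\le k\le p$, are disjoint and do not contain $0$. Hence \eqref{data} maps the ball $\|x_0\|\le r$ of $\XX^i$ \emph{onto} the set of pairs $(z(0),v|_{[0,\delta]})$ with $v\in\VV^i$ and $|z(0)|,\|v\|\le r$. To obtain a preimage, fill the gaps by zero if $i=\infty$ and by affine interpolation if $i=0$. So, for every $r$, data of norm at most $r$ generate the same solutions on $[0,\delta]$ for both systems.

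It remains to note that, for either system, both properties are decided on $[0,\delta]$. If all solutions exist on $[0,\delta]$, restarting at $\delta,2\delta,\dots$ gives FC. Suppose also that data of norm at most $r$ give solutions bounded on $[0,\delta]$ by some $\mu(r)\ge r$. Then the data at time $\delta$ have norm at most $\mu(r)$. By induction, the $N$-th iterate $\mu^{\circ N}(r)$ bounds these solutions on $[0,N\delta]$, which gives BRS.
\end{proof}

The second lemma is the usual continuous dependence estimate. We need it in both directions of time, with a constant that does not depend on the solution.

\begin{lemma}\label{lem:gronwall}
Let $z$ solve \eqref{ode} on $[0,T]$ with input $w$, and set $C(R)=e^{R\,L(R+1)}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $s\in[0,T]$ and $\xi\in\R^n$, let $\tilde w$ be an input, and let $R$ bound $T$, $\max_{[0,T]}|z|$ and $\|\tilde w\|$. If
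\[
\varepsilon:=C(R)\Big(|\xi-z(s)|+\int_0^T|f(z,\tilde w)-f(z,w)|\,dt\Big)<1,
\]
then the solution $y$ with input $\tilde w$ and $y(s)=\xi$ exists on $[0,T]$, and $|y-z|\le\varepsilon$ there.
\item Let $\xi_j\to z(0)$, and let $w_j$ be uniformly bounded inputs that converge to $w$ almost everywhere on $[0,T]$. Then the solutions with data $(\xi_j,w_j)$ exist on $[0,T]$ for large $j$ and converge uniformly to $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
As long as $|y-z|\le1$ between $s$ and $t$, we have
\[
|y(t)-z(t)|\le\frac{\varepsilon}{C(R)}+L(R+1)\,\Big|\int_s^t|y-z|\Big|,
\]
so $|y(t)-z(t)|\le\varepsilon<1$ by Gr\"onwall's inequality. Thus $|y-z|$ never reaches $1$, and $y$ extends to $[0,T]$. This proves (a). Part (b) follows from (a) with $s=0$, by dominated convergence.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}[{\cite[Theorem III.1]{BCMW}}]\label{th:main}
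Let $f$ be continuous and satisfy \eqref{H}. These six statements are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(\mathrm{TDS},\XX^\infty,\UU)$ is \emph{FC};
\item $(\mathrm{TDS},\XX^\infty,\UU)$ is \emph{BRS};
\item $(\mathrm{TDS},\XX^0,\UU)$ is \emph{BRS};
\item $(\mathrm{ODE},\R^n,\VV^\infty\times\UU)$ is \emph{FC};
\item $(\mathrm{ODE},\R^n,\VV^\infty\times\UU)$ is \emph{BRS};
\item $(\mathrm{ODE},\R^n,\VV^0\times\UU)$ is \emph{BRS}.
\end{enumerate}
They imply the next two, which are equivalent to each other and do not in general imply \textup{(i)--(vi)}:
\begin{enumerate}[label=\textup{(\roman*)},resume]
\item $(\mathrm{TDS},\XX^0,\UU)$ is \emph{FC};
\item $(\mathrm{ODE},\R^n,\VV^0\times\UU)$ is \emph{FC}.
\end{enumerate}
\end{theorem}

\begin{figure}[ht]
\[
\begin{array}{lccccccccc}
\text{(TDS)}\quad&\text{(i)}&&\text{(ii)}&&\text{(iii)}&&\text{(i)}&&\text{(vii)}\\[2pt]
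&\Updownarrow&&\Updownarrow&&\Updownarrow&&\Updownarrow&&\Updownarrow\\[2pt]
\text{(ODE)}&\text{(iv)}&\overset{\text{splicing}}{\Longrightarrow}&\text{(v)}&\Longrightarrow&\text{(vi)}&\overset{\text{averaging}}{\Longrightarrow}&\text{(iv)}&\underset{\textstyle\nLeftarrow}{\Longrightarrow}&\text{(viii)}
\end{array}
\]
\caption{Plan of the proof. All vertical arrows are Lemma \ref{lem:delay}.}\label{fig}
\end{figure}

Lemma \ref{lem:delay} gives the vertical equivalences in Figure \ref{fig}. The inclusion $\VV^0\subset\VV^\infty$ gives (v)$\Rightarrow$(vi) and (iv)$\Rightarrow$(viii). Three claims about \eqref{ode} are left:
\[
\text{(iv)}\Rightarrow\text{(v)},\qquad \text{(vi)}\Rightarrow\text{(iv)},\qquad \text{(viii)}\nRightarrow\text{(iv)}.
\]

\medskip
\noindent\textit{Proof that} (iv)$\Rightarrow$(v).
Assume (iv), and suppose that the bound in Definition \ref{def} fails for some $r>0$. We construct an unbounded sequence of solutions with convergent data.

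Call a solution \emph{admissible} if its data have norm at most $r$. For $j\ge1$, let
\[
\tau_j:=\inf\{t\ge0 : |z(t)|\ge r+j\text{ for some admissible }z\}\le r .
\]
Since solutions are continuous,
\begin{equation}\label{apriori}
|z|\le r+j\ \text{ on }[0,\tau_j]\qquad\text{for every admissible }z .
\end{equation}
If $M_j>0$ bounds $|f(z,w)|$ for $|z|\le r+j+1$ and $|w|\le r$, then \eqref{apriori} gives $\tau_{j+1}\ge\tau_j+1/M_j$. So $\tau_j$ increases strictly to some $\tau\le r$. As $\tau_j<\tau$, there are admissible solutions $z_j$, with inputs $w_j$, such that
\begin{equation}\label{large}
\max_{[\tau_j,\tau]}|z_j|\ge r+j .
\end{equation}
Property \eqref{large} persists if we pass to a subsequence of $(z_j,w_j)$ and leave the times $\tau_j$ unchanged. By \eqref{apriori} and a diagonal extraction, we may assume that $(z_l(\tau_j))_{l\ge1}$ converges for every $j$. Extracting again, so that the terms from the $j$-th on are close enough to each other at time $\tau_j$, we obtain
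\begin{equation}\label{close}
|z_{j+1}(\tau_j)-z_j(\tau_j)|\le 2^{-j}/C(r+j)\qquad\text{for all }j\ge1 .
\end{equation}

Now splice the inputs. With $\tau_0=0$, let $w=w_j$ on $[\tau_{j-1},\tau_j)$ for each $j\ge1$, and $w=0$ on $[\tau,+\infty)$. We claim that for every $j\ge1$ there is a solution $y_j$ on $[0,\tau]$, driven by $w$ before $\tau_j$ and by $w_j$ after $\tau_j$, such that
\begin{equation}\label{induction}
|y_j|\le r+j\ \text{ on }[0,\tau_j],\qquad y_j=z_j\ \text{ on }[\tau_j,\tau].
\end{equation}
Take $y_1=z_1$. Given $y_j$, set $y_{j+1}=z_{j+1}$ on $[\tau_j,\tau]$ and continue it \emph{backward} from $\tau_j$ with the input $w$. Apply Lemma \ref{lem:gronwall}(a) to $y_j$, with $s=T=\tau_j$, $\tilde w=w$ and $R=r+j$. By \eqref{close} and \eqref{induction}, the continuation exists on $[0,\tau_j]$ and
\begin{equation}\label{cauchy}
|y_{j+1}-y_j|\le2^{-j}\ \text{ on }[0,\tau_j].
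\end{equation}
Hence $|y_{j+1}|\le r+j+1$ on $[0,\tau_j]$. On $[\tau_j,\tau_{j+1}]$ the same bound holds by \eqref{apriori} for $z_{j+1}$, and the input $w_{j+1}$ equals $w$ almost everywhere. This proves the claim.

By \eqref{cauchy}, the initial states $y_j(0)$ converge to some $\xi$. The inputs of the $y_j$ are bounded by $r$ and converge to $w$ pointwise on $[0,\tau)$. Since $w$ is measurable and bounded, (iv) says that the solution with data $(\xi,w)$ exists on $[0,\tau]$. By Lemma \ref{lem:gronwall}(b), the $y_j$ converge to it uniformly on $[0,\tau]$. But $\max_{[0,\tau]}|y_j|\ge r+j$ by \eqref{large} and \eqref{induction}, a contradiction.\qed

\medskip
\noindent\textit{Proof that} (vi)$\Rightarrow$(iv).
Suppose that a solution $z$ with input $(v,u)\in\VV^\infty\times\UU$ has a maximal interval $[0,T)$ with $T<+\infty$. We may take $v$ and $u$ to be zero after $T$, so that they are bounded. The averages $v^j(t)=j\int_t^{t+1/j}v$ are continuous, are bounded by $\|v\|$, and converge to $v$ almost everywhere. By (vi), the solutions with data $(z(0),v^j,u)$ have a common bound on $[0,T]$. By Lemma \ref{lem:gronwall}(b), they converge to $z$ on $[0,T']$ for every $T'<T$. So $z$ is bounded on $[0,T)$, which contradicts maximality.\qed

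\medskip
\noindent\textit{Proof that} (viii)$\nRightarrow$(iv).
Take $n=p=1$ and
\begin{equation}\label{example}
\dot z=z^2\cos(z-v).
\end{equation}
The function $z(t)=1/(1-t)$ solves \eqref{example} on $[0,1)$ for the bounded measurable input $v(t)=z(t)\bmod2\pi$, extended by zero. So (iv) fails.

Now let $v$ be continuous, and let $z$ be a solution on a bounded interval $[0,T)$. Choose $s<T$ such that $\cos(v(T)-v(t))>0$ for $t\in[s,T]$. Choose nonzero numbers $a<z(s)<b$ with
\[
a\in v(T)+2\pi\Z,\qquad b\in v(T)+\pi+2\pi\Z .
\]
For $t\in[s,T]$, the right-hand side of \eqref{example} is positive at $z=a$ and negative at $z=b$. The $C^1$ function $z$ therefore stays in $(a,b)$ on $[s,T)$, so it extends beyond $T$. Thus (viii) holds. This completes the proof of Theorem \ref{th:main}.\qed

\begin{remark}
By Theorem \ref{th:main}, the scalar equation
\[
\dot x(t)=x(t)^2\cos\big(x(t)-x(t-1)\big)
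\]
is \emph{FC} but not \emph{BRS} on $\XX^0$. For arbitrary $n,m,p$ and delays, a smooth counterexample is obtained by using \eqref{example} for the first coordinates of $z$ and $v_1$ and setting the other components of $f$ to zero.
\end{remark}

\section{Relations with earlier proofs}\label{sec:earlier}

The implication (iv)$\Rightarrow$(v) is \cite[Proposition 5.1]{LSW}. The idea of concatenating inputs while correcting the initial state by a backward Gr\"onwall estimate comes from that proof. There, one first reduces to a single initial state and establishes a lemma on closures of reachable sets. One then selects, at every stage, a new point with an unbounded reachable set and a new sequence of inputs steering close to it. Backward corrections also underlie the infinite-time relaxation theorem of Ingalls, Sontag and Wang \cite{ISW1}, and they are made summable, as in \eqref{cauchy}, in \cite[proof of Theorem 3.1]{ISW2}. That theorem offers another route to BRS, through forward completeness of the convexified system \cite[Corollary 3.4]{ISW1}, but it rests on the Filippov--Wa\.zewski theorem and on continuous selections of solutions.

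The proof above works with a single sequence of actual solutions. The times $\tau_j$ provide the bounds \eqref{apriori}, so every Gr\"onwall constant is known before any solution is chosen. Consecutive terms of the sequence can then be joined directly to each other. No reduction to one initial state, closure of a reachable set or relaxed trajectory is needed.

Encoding inputs in an initial state and iterating a short-time bound are ideas of \cite[Theorems 9 and 10]{MH}, which \cite{BCMW} extends to $\XX^\infty$. Lemma \ref{lem:delay} uses them once to obtain all four equivalences. Approximation by continuous inputs is also used in \cite[Theorem 9]{MH}. Here Lemma \ref{lem:gronwall}(b), already needed for the splicing, replaces the Arzel\`a--Ascoli argument given there.

The counterexample used in \cite{BCMW} is the planar system of \cite[Example 3.5]{MGSW}, in which switching between two Hurwitz matrices causes a blow-up. As presented in \cite[Proposition 5]{MH}, it also requires a family of quadratic Lyapunov functions. We keep its principle, that a continuous input is nearly constant close to a presumed escape time. For \eqref{example}, the blow-up is explicit and two barrier points replace the Lyapunov functions.

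\section{Conclusion}

For finitely many discrete delays and a continuous right-hand side satisfying \eqref{H}, the theorem of \cite{BCMW} follows from an identification with an ODE on a short interval, one Gr\"onwall estimate, one splicing construction and a scalar example. The proof also shows where the two state spaces differ. The spliced input switches infinitely often before the time $\tau$. Such an input can be encoded near $\tau$ in an essentially bounded initial state, but in general not in a continuous one. Lemma \ref{lem:delay} uses the gaps between the delays, and we make no claim about distributed delays.

\end{document}
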